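# The Price of a Dual Witness for the Differentially Private John Ellipsoid

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for the John ellipsoid of a symmetric polytope in $\mathbb R^d$ usually establish the quality of their output through weights on the constraints, a *dual witness*. This includes the private algorithm of Mahpud, Sheffet and Omer, whose bound on the number of violated constraints scales as $d^{3/2}\gamma^{-3/2}$ at accuracy $\gamma$. We determine how many constraints a private ellipsoid must violate if it has a witness, even one that is never published.

For large $d$, accuracy $(\log d)/d\le\gamma\le c$ with $c$ a small constant, constant condition number, privacy parameters at most $1$, and sufficiently many constraints, the answer is $\Theta(d^{3/2}/(\gamma\sqrt\rho))$ under $\rho$-zCDP and $\Theta(d^2/(\gamma\varepsilon))$ under pure $\varepsilon$-DP. These bounds reach $d^{5/2}/\log d$ and $d^3/\log d$, although an ellipsoid has only $O(d^2)$ parameters. The lower bounds hold even under the goodness assumption of the earlier work, and the matching algorithm does not need that assumption. We do not claim the lower bounds for algorithms that promise only volume and containment.

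## 1 Introduction

The John ellipsoid $E^*$ of the polytope
$$K=\{v\in\mathbb R^d:\ |x_i^\top v|\le1\ \text{ for all } i\in[n]\}$$
is its inscribed ellipsoid of largest volume. John (1948) showed that $E^*=\{v:v^\top\Sigma(\mu)v\le1\}$ for some nonnegative weights $\mu$ of total mass $d$, where $\Sigma(\mu)=\sum_i\mu_ix_ix_i^\top$. In statistics these weights form a D-optimal design, and $\Sigma(\mu)$ is its information matrix (Kiefer and Wolfowitz, 1960). The usual algorithmic notion of approximation is phrased through them as well: one seeks weights of mass $d$ with $x_i^\top\Sigma(\mu)^{-1}x_i\le1+\gamma$ for all $i$ (Khachiyan, 1996; Cohen et al., 2019).

When each row $x_i$ belongs to an individual, differential privacy forces some constraints to be violated, and the weights cannot be published. Mahpud, Sheffet and Omer (2026), henceforth MSO, therefore define a *trimmed* John solution, in which a $\kappa$-fraction of these inequalities may fail. They release a spectral approximation of its matrix $\Sigma(\mu)$. The following definition keeps only one side of that approximation.

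**Definition 1.1.** A matrix $A\succ0$ is a *$(\gamma,k)$-John matrix* for $P=(x_1,\dots,x_n)$ if

1. $x_i^\top A^{-1}x_i\le e^\gamma$ for all but at most $k$ indices $i$, and
2. $A\preceq\Sigma(\mu)$ for some $\mu\ge0$ of mass $d$.

We call $\mu$ a *witness*. It only has to exist. It may be sparse, and it may use the violated constraints.

A John matrix yields all the geometric guarantees of MSO (Section 2). Conversely, their analysis (Appendix D of their paper) shows that their output $\widehat M$ gives the $(2\gamma,\kappa n)$-John matrix $\widehat M^{-1}/(1+\gamma/8)$.

MSO assume that the rows have norm at most $R$ and are *$(\kappa,\tau)$-good*: in each unit direction $v$, fewer than $\kappa n/2$ rows have $\langle x_i,v\rangle^2<2\tau/d$. Apart from a term for the failure probability, they require
$$k=\kappa n\ \gtrsim\ \frac{R^2}{\tau}\cdot\frac{d^{3/2}\sqrt{\log(1/\kappa)}}{\gamma^{3/2}\sqrt\rho}.\tag{1}$$

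**Our contribution.** We show how far (1) can be improved for John matrices. Normalize $R=1$, and call $P$ *$\Lambda$-conditioned* if $\Sigma(\mu)\succeq I/\Lambda$ for some $\mu\ge0$ of mass $d$. A $(\kappa,\tau)$-good input is $(1/\tau)$-conditioned, as uniform weights show.

*Our first result* is a lower bound.

**Theorem 1.2.** There are absolute constants $c,C>0$ with the following property. Let $d\ge C$, $0<\gamma\le c$, $\Lambda\ge4$, $\rho,\varepsilon\in(0,1]$, and let $k,n$ be integers with $n\ge\max\{6k,Cd\}$. Suppose an algorithm on $n$ rows in the unit ball returns a $(\gamma,k)$-John matrix with probability at least $2/3$ on every $\Lambda$-conditioned input. Put $\Gamma=\min\{1/\gamma,\ d/\log d\}$.

1. If it is $\rho$-zCDP, then $k\ge c\,d^{3/2}\big(\Gamma+\sqrt{\log\Lambda}\big)/\sqrt\rho$.
2. If it is $\varepsilon$-DP, then $k\ge c\,d^2(\Gamma+\log\Lambda)/\varepsilon$.
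3. If it is $(\varepsilon,\delta)$-DP with $\delta\le\varepsilon/d^3$, then $k\ge c\,d^{3/2}\min\{1/\gamma,\ \sqrt d/\log d\}/\varepsilon$.

Without the terms in $\Lambda$, these bounds hold even if success is required only on $(\kappa,c\kappa^2)$-good inputs, where $\kappa=k/n$, provided that $n\ge Cd/\kappa^2$.

*Our second result* is an algorithm.

**Theorem 1.3.** Let $\gamma,\beta\in(0,1)$, $\rho,\varepsilon\in(0,1]$, $\Lambda\ge4$, and $\bar d=d+\log(\log(\Lambda/\gamma)/\beta)$. There are a $\rho$-zCDP algorithm and an $\varepsilon$-DP algorithm that, on every $\Lambda$-conditioned input in the unit ball, return a $(\gamma,k)$-John matrix with probability at least $1-\beta$, where respectively
$$k=O\!\left(\frac{d\sqrt{\bar d}}{\sqrt\rho}\Big(\frac1\gamma+\sqrt{\log\Lambda}\Big)\right)\qquad\text{and}\qquad k=O\!\left(\frac{d\,\bar d}{\varepsilon}\Big(\frac1\gamma+\log\Lambda\Big)\right).$$
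Each computes the exact minimizers of $O(\log(\Lambda/\gamma))$ convex functions of a $d\times d$ matrix.

For constant $\beta$, $\gamma\ge(\log d)/d$ and $\log\log\Lambda\le d$, this matches parts 1 and 2 of Theorem 1.2 up to absolute constants. In this range the right exponent of $1/\gamma$ in (1) is therefore $1$. The factor $\sqrt{\log(1/\kappa)}$ is unnecessary, and $R^2/\tau$ enters only through an additive $\sqrt{\log(R^2/\tau)}$ beside $1/\gamma$. For constant $\Lambda$ and $\gamma\ge(\log d)/\sqrt d$, part 3 is tight up to a factor $O(\sqrt{\log(1/\delta)})$.

The lower bound can far exceed the size of the output. On our hard inputs, $O(d^2\log d)$ bits describe the answer accurately enough, and privately maximizing a sensitivity-one score over that many bits loses only $O(d^2\log d/\varepsilon)$. The extra cost arises because a John matrix behaves like a checksum. We split the rows into about $1/\gamma$ groups and show that the output carries $\Omega(d^2)$ bits about a typical group *given the others*. The same bits serve all these groups, but each group needs enough rows of its own to permit the leakage.

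**Extensions.** Section 5 transfers the results to centered enclosing ellipsoids and gives a geometric condition that implies a witness. It also shows that the growth in $1/\gamma$ must stop, up to logarithms, at a polynomial in $d$.

**Related Work.** MSO is the closest work, and it proves no lower bound. Li et al. (2024) treat the John ellipsoid under a weaker neighboring relation, in which one row moves only slightly.

The factor $d^{3/2}$ is familiar from private covariance and subspace estimation (Dwork et al., 2014; Kamath et al., 2022; Narayanan, 2023; Portella and Harvey, 2024; Tsfadia, 2024). Those bounds concern a target fixed by the data or its distribution. Here the algorithm chooses the weights, and hence its own target. Handling this freedom is the main part of our proof.

For row-private cone programming, Chu and Zhang (2026) show that the optimal number of violations is linear in the number of variables, up to logarithms. Theorem 1.2 shows that asking for a witness can cost polynomially more. The use of repeated rows and mutual information follows Bun and Steinke (2016) and Singhal and Steinke (2021). For bounding mutual information through a log-Sobolev inequality, see Aras et al. (2019).

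Our algorithm combines iterative preconditioning (Kamath et al., 2019) with objective perturbation (Chaudhuri et al., 2011; Kifer et al., 2012; Redberg et al., 2023). Its outer loop resembles the contracting proximal method of Doikov and Nesterov (2020). Its pure-DP noise is the $K$-norm distribution of Hardt and Talwar (2010) for the nuclear norm, which d'Orsi and Novikov (2025) used for covariance estimation.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. For vectors, $\|\cdot\|$ is the Euclidean norm. The mass of $\mu$ is $|\mu|=\sum_i\mu_i$. Logarithms are natural, and all implied constants are absolute.

**Witnesses and geometry.** Let $A$ be a $(\gamma,k)$-John matrix and let $E=\{v:v^\top Av\le1\}$. By Cauchy–Schwarz, $e^{-\gamma/2}E$ satisfies all but $k$ constraints. If $B\succeq0$ has $x_i^\top Bx_i\le1$ for all $i$, then
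$$\operatorname{tr}(AB)\le\sum_i\mu_ix_i^\top Bx_i\le d.$$
Taking $B=vv^\top$ with $v\in K$ gives $K\subseteq\sqrt d\,E$. Taking $B$ with $E^*=\{v:v^\top B^{-1}v\le1\}$ gives $\det(AB)\le1$ by AM–GM, so $\operatorname{vol}E\ge\operatorname{vol}E^*$.

**Differential privacy (DP).** Neighboring inputs differ in one row. An algorithm is $(\varepsilon,\delta)$-DP if its output laws on neighbors satisfy $p(S)\le e^\varepsilon p'(S)+\delta$ for all events $S$, and $\varepsilon$-DP if this holds with $\delta=0$. It is $\rho$-zCDP if the Rényi divergences satisfy $D_\alpha(p\|p')\le\alpha\rho$ for all $\alpha>1$.

We use the following standard facts (Bun and Steinke, 2016):

- Both $\varepsilon$ and $\rho$ add under adaptive composition.
- $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.
- For inputs differing in $r$ rows, the parameters become $(r\varepsilon,\,re^{(r-1)\varepsilon}\delta)$ and $r^2\rho$.

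**Information.** We use three standard facts about mutual information and KL divergence.

- **(I1)** If $X=(X_1,\dots,X_L)$ has independent coordinates, then $I(X_i;Y)\le I(X_i;Y\mid X_{-i})$ and $I(X;Y)\le\sum_iI(X_i;Y\mid X_{-i})$.
- **(I2)** Let $X$ be independent of $W$. Suppose an event about $(X,Y,W)$ has probability $p$, and has probability at most $q$ when $X$ alone is replaced by an independent copy. Then $I(X;Y\mid W)\ge p\log(1/q)-\log2$.
- **(I3)** The standard Gaussian measure satisfies $\operatorname{Ent}(f)\le\frac12\mathbb E[\|\nabla f\|^2/f]$ for smooth $f>0$ (Gross, 1975). A law with mean $v$ has KL divergence at least $\|v\|^2/2$ from that measure.

## 3 A Lower Bound for Private John Matrices

This section proves Theorem 1.2. Throughout, $d$ is sufficiently large, $C_1$ is a large integer constant, and $c_1$ is a small constant.

**The hard instance.** Fix positive integers $m,b,r$ with
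$$C_1d\le m\le d/\gamma,\qquad mb\le c_1d^2/\log d,\qquad 2k\le mbr\le6k.\tag{2}$$
Let $\theta=d/m$, so that $\gamma\le\theta\le1/C_1$ and $\theta d\ge1$. For $i\in[m]$ and $s\in[b]$, draw independent $g_i,z_{is}\sim N(0,I_d)$ and set
$$h_{is}=\frac{g_i+z_{is}}{\sqrt{2d}},\qquad u_{is}=\frac{h_{is}}{\|h_{is}\|}.$$
The input contains $r$ copies of each $u_{is}$. Its remaining rows, the *padding*, are independent and uniform on the sphere of radius $1/2$.

We call $H_i=(g_i,z_{i1},\dots,z_{ib})$ the $i$-th *cluster*. For zCDP and pure DP we take $b=1$, so the instance consists of $m$ repeated random unit vectors and the padding.

**Analysis.** For $\nu\in\mathbb R_{\ge0}^{m\times b}$, write
$$S(\nu)=\sum_{i,s}\nu_{is}h_{is}h_{is}^\top,\qquad \nu_i=\sum_s\nu_{is}.$$
Let $p=2\lfloor d/80\rfloor$. Let $\mathcal N$ be the set of $\nu$ whose entries are multiples of $d^{-3}$ in $[0,2d]$. For small enough $c_1$,
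$$|\mathcal N|\le(3d^4)^{mb}\le e^{p^2/2}.\tag{3}$$

The first lemma says that $S(\nu)$ rarely lands near a prescribed matrix. By (3), it is strong enough for a union bound over all weights the algorithm might choose.

**Lemma 3.1 (Anti-concentration).** There is an absolute $c_0>0$ with the following property. Fix $\nu$, a matrix $Y$, and a set $J$ of $j\ge d/10$ clusters with $\nu_i\ge a>0$ for all $i\in J$. Conditionally on the clusters outside $J$,
$$\Pr\big[\|S(\nu)-Y\|_*\le c_0a\sqrt{jd}\,\big]\le e^{-p^2}.$$

The proof is in Appendix A.1. The next lemma shows that the one-sided inequality $A\preceq\Sigma(\mu)$ must be nearly an equality, and that the witness must be spread out.

**Lemma 3.2 (Rigidity).** There are absolute $C_2,c_2>0$, independent of $C_1$, such that the following holds with probability at least $0.98$. For every $(\gamma,k)$-John matrix $A$ of the instance, there is $\nu\in\mathcal N$ with
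$$\|A-S(\nu)\|_*\le C_2\theta d\qquad\text{and}\qquad|\{i:\nu_i\ge\theta/8\}|\ge c_2m.$$

*Proof.* Appendix A.2 shows that the following events hold together with probability at least $0.98$.

- **(E1)** For all $i,s$, we have $\frac12\le\|h_{is}\|^2\le2$ and $\langle u_{is},g_i\rangle^2\ge0.4\|g_i\|^2$.
- **(E2)** For every set $U$ of pairs $(i,s)$, we have $\|\sum_U(u_{is}u_{is}^\top-I/d)\|_F\le400\,b\sqrt m$.
- **(E3)** For all $\nu\in\mathcal N$ and $d/10\le j\le m$, we have $\|S(\nu)-I\|_*\ge c_0\nu_{(j)}\sqrt{jd}$, where $\nu_{(j)}$ is the $j$-th largest of the $\nu_i$.

Assume these events, and let $\mu$ be a witness for $A$.

*The trace of $A$ is almost $d$.* Let $U$ be the set of pairs with $u_{is}^\top A^{-1}u_{is}\le e^\gamma$. By (2), $|U|\ge mb/2$. The matrix $Q=\frac d{|U|}\sum_Uu_{is}u_{is}^\top$ satisfies
$$\operatorname{tr}Q=d,\qquad\operatorname{tr}(A^{-1}Q)\le(1+2\theta)d,\qquad\|Q^{1/2}-I\|_F^2\le\|Q-I\|_F^2=O(\theta d),$$
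where the last bound is (E2). Put $X=A^{1/2}-A^{-1/2}Q^{1/2}$. Expanding the square gives
$$\|X\|_F^2+(d-\operatorname{tr}A)=d-2\operatorname{tr}Q^{1/2}+\operatorname{tr}(A^{-1}Q)\le\|Q^{1/2}-I\|_F^2+2\theta d=O(\theta d).$$
Both terms on the left are nonnegative, because $\operatorname{tr}A\le\operatorname{tr}\Sigma(\mu)\le d$. Since $A-I=A^{1/2}X+(Q^{1/2}-I)$, Cauchy–Schwarz gives
$$d-\operatorname{tr}A=O(\theta d),\qquad\|A-I\|_*=O(d\sqrt\theta).\tag{4}$$

*The witness approximates $A$.* The matrix $\Sigma(\mu)-A$ is positive semidefinite, so its nuclear norm equals its trace, which is $O(\theta d)$. If the padding has mass $\pi$, then $\operatorname{tr}A\le d-\frac34\pi$, so $\pi=O(\theta d)$.

Let $\mu_{is}$ be the total weight on the copies of $u_{is}$. Round $\mu_{is}/\|h_{is}\|^2$ down to a multiple of $d^{-3}$ to obtain $\nu\in\mathcal N$. Rounding changes the weighted sum by at most $2mb/d^3\le\theta d$ in nuclear norm. Hence $\|A-S(\nu)\|_*=O(\theta d)$.

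*The weights are spread out.* By (4), both $S(\nu)$ and $\Sigma(\mu)$ are within $O(d\sqrt\theta)$ of $I$ in nuclear norm. Consider the $\lfloor d/10\rfloor$ clusters with the largest $\nu_i$, and let $\Pi$ project onto the span of their centers $g_i$. By (E1), their total $\mu$-mass is at most
$$2.5\operatorname{tr}(\Pi\,\Sigma(\mu))\le d/4+O(d\sqrt\theta).$$
For large $C_1$, the other clusters therefore have $\mu$-mass at least $0.6d$, and $\nu$-mass at least $0.3d-1$.

By (E3), $\nu_{(j)}=O(d/\sqrt{mj})$ for $j\ge d/10$. If exactly $t$ clusters have $\nu_i\ge\theta/8$, summing over $j$ gives
$$0.3d-1\le O\big(d\sqrt{t/m}\big)+d/8.$$
Thus $t\ge c_2m$. ∎

Let $\tilde A$ be the output with its entries rounded to multiples of $d^{-2}$. Set $\tilde A=0$ if the output is not a matrix with entries in $[-d,d]$. Then $\tilde A$ takes at most $(3d^3)^{d^2}$ values, and $\|\tilde A-A\|_*\le1$ whenever the output $A$ is a John matrix. All information quantities below are also conditioned on the padding.

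**Lemma 3.3 (Forced leakage).** If the algorithm returns a $(\gamma,k)$-John matrix on the hard instance with probability at least $0.6$, then $I(H_i;\tilde A\mid H_{-i})=\Omega(d)$ for some $i$.

*Proof.* Let $L=C_3d$, where the integer constant $C_3$ is large enough that $j=c_2L/2$ satisfies
$$j\ge d/10\qquad\text{and}\qquad (c_0/8)\sqrt{jd}\ge(C_2+1)d.$$
Take $C_1\ge C_3$, and partition the clusters into groups of sizes between $L$ and $2L$.

For a group $G$, let $\mathcal E_G$ be the event that some $\nu\in\mathcal N$ satisfies
$$\|\tilde A-S(\nu)\|_*\le(C_2+1)\theta d\qquad\text{and}\qquad|\{i\in G:\nu_i\ge\theta/8\}|\ge j.$$
With probability at least $1/2$, the algorithm succeeds and Lemma 3.2 applies. Call $i$ heavy if $\nu_i\ge\theta/8$ for the weights given by that lemma. Groups with fewer than $j$ heavy clusters contain at most $c_2m/2$ of them in total. So at least $c_2m/(4L)$ of the at most $m/L$ groups satisfy $\mathcal E_G$. Consequently, some fixed $G$ has $\Pr[\mathcal E_G]\ge c_2/8$.

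Now resample the clusters in $G$, keeping $\tilde A$ and all other clusters. Lemma 3.1 with $a=\theta/8$ and $Y=\tilde A$, together with (3), bounds the probability of $\mathcal E_G$ by $e^{-p^2/2}$. By (I1) and (I2),
$$\sum_{i\in G}I(H_i;\tilde A\mid H_{-i})\ \ge\ I(H_G;\tilde A\mid H_{-G})\ \ge\ \frac{c_2p^2}{16}-\log2=\Omega(d^2).$$
The sum has at most $2C_3d$ terms. ∎

We next bound the leakage that privacy allows. Let $\iota(r)$ be the supremum of $I(X;\tilde A)$ over experiments in which $r$ rows equal a common random vector $X$ and the other rows are fixed.

**Lemma 3.4 (Permitted leakage).** For every $i$, we have $I(H_i;\tilde A\mid H_{-i})\le2b^2\iota(r)$. Moreover:

- $\iota(r)\le r^2\rho$ under $\rho$-zCDP;
- $\iota(r)\le r\varepsilon$ under $\varepsilon$-DP;
- $\iota(r)\le3$ under $(\varepsilon,\delta)$-DP, if $r\le\lceil1/\varepsilon\rceil$ and $\delta\le\varepsilon/d^3$.

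The proof is in Appendix A.3.

*Proof of Theorem 1.2.* We may increase $k$ to $C_1d$ if it is smaller, since $n\ge Cd$. In the statement about good inputs, $k\ge C_1d$ already holds.

By Appendix A.4, the hard instance belongs to the required input class with probability at least $0.95$. The algorithm therefore succeeds on it with probability at least $0.6$. Whenever (2) holds, Lemmas 3.3 and 3.4 give
$$b^2\iota(r)=\Omega(d).\tag{5}$$

For parts 1 and 2, choose
$$m^*=\big\lfloor\min\{d/\gamma,\ c_1d^2/\log d\}\big\rfloor,\quad m=\min\{m^*,2k\},\quad r=\lceil2k/m\rceil,\quad b=1.$$
These satisfy (2). By (5), $r=\Omega(\sqrt{d/\rho})$ in part 1 and $r=\Omega(d/\varepsilon)$ in part 2. In particular $r\ge2$. Hence $m=m^*$ and $2k>m^*(r-1)\ge m^*r/2$, which gives the terms in $\Gamma$. The terms in $\Lambda$ come from a separate instance (Appendix A.5), and the larger of two bounds is at least half their sum.

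For part 3, choose $m^*=\lfloor\min\{d/\gamma,\ c_1d^{3/2}/\log d\}\rfloor$ and
$$m=\min\{m^*,2k\},\quad r=\min\{\lceil2k/m\rceil,\lceil1/\varepsilon\rceil\},\quad b=\lceil2k/(mr)\rceil.$$
Either $b>\sqrt d$, or (2) holds and (5) gives $b=\Omega(\sqrt d)$. In both cases $b\ge2$, which forces $m=m^*$ and $r=\lceil1/\varepsilon\rceil$. Thus $2k>mr(b-1)=\Omega(m^*\sqrt d/\varepsilon)$. ∎

## 4 A Differentially Private Algorithm Matching the Lower Bound

We now prove Theorem 1.3. MSO run about $1/\gamma$ rounds, each at accuracy $\gamma$, and composition costs them a further factor $\gamma^{-1/2}$. We use a step that converges geometrically, so only the last few rounds need high accuracy.

**The algorithm.** Let $T=\lceil3\log\Lambda\rceil$, and let $T'$ be the least integer with $30(3/4)^{T'}\le\gamma$. Put $N=2T+T'$ and $d'=d+\log(2N/\beta)=O(\bar d)$. The two versions differ only in the following choices. Noise densities are on symmetric matrices, and $c'$ is a small constant.

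| | Density of $Z_0$ | $\omega$ | $\sigma_*$ | $\sigma_0$ |
|---|---|---|---|---|
| $\rho$-zCDP | $\propto e^{-\lVert Z_0\rVert_F^2/2}$ | $3\sqrt{d'}$ | $c'\sqrt\rho$ | $\sigma_*/\sqrt T$ |
| $\varepsilon$-DP | $\propto e^{-\lVert Z_0\rVert_*}$ | $12d'$ | $\varepsilon/80$ | $\sigma_*/T$ |

In both cases $\Pr[\|Z_0\|>\omega]\le\beta/N$ (Appendix B.2). Let $\psi(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right.

> **Algorithm 1.** $\mathrm{Step}(A,(\lambda_i),\eta,\sigma)$, where $\lambda_i\in[0,1]$, $\eta\le1/10$ and $\sigma\le1$.
>
> 1. Set $y_i=\sqrt{\lambda_i}\,A^{-1/2}x_i$ and $w=\sigma\eta/\omega$.
> 2. Define $\ell$ by $\ell(0)=0$ and $\ell'(q)=w\,\psi((q-1)/\eta)$, and let
> $$F(M)=-\log\det M+\tfrac12\operatorname{tr}M+(\operatorname{tr}M-4d)_+^3+\sum_i\ell(y_i^\top My_i).$$
> 3. Draw a fresh $Z_0$ and put $Z=(\eta/\omega)Z_0$. Let $M\succ0$ minimize $F(M)+\langle Z,M\rangle$.
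> 4. Return $A^+=(1+\eta)A^{1/2}M^{-1}A^{1/2}$.

Write $q_i(A)=x_i^\top A^{-1}x_i$.

> **Algorithm 2.** Private John matrix.
>
> 1. Set $A_0=I$. For $t=0,\dots,2T-1$, let $\lambda_i=1/\max\{1,q_i(A_t)/e\}$ and $A_{t+1}=\mathrm{Step}(A_t,(\lambda_i),\frac1{10},\sigma_0)$.
> 2. Set $B_0=\frac{2e}T\sum_{t=T}^{2T-1}A_t$.
> 3. For $j=1,\dots,T'$, let $\lambda_i=\mathbf 1\{q_i(B_{j-1})\le1\}$ and $B_j=\mathrm{Step}(B_{j-1},(\lambda_i),\eta_j,\sigma_j)$, where $\eta_j=\frac1{10}(3/4)^j$ and $\sigma_j=\sigma_*(7/8)^{T'-j}$.
> 4. Return $e^{-\gamma}B_{T'}$.

**Privacy.** In every call, $y_i$ depends only on $x_i$ and earlier outputs, and $\|y_i\|^2\le e$.

**Lemma 4.1.** Each call is $O(\sigma^2)$-zCDP with Gaussian noise, and $8\sigma$-DP with nuclear-norm noise.

The proof is in Appendix B.1. In the Gaussian version, the squares of the parameters $\sigma$ sum to at most $7\sigma_*^2$. In the other version, the parameters sum to at most $10\sigma_*$. Composition gives the privacy claims of Theorem 1.3 on all inputs.

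**Utility analysis.** Assume that $\|Z_0\|\le\omega$ in all $N$ calls. This has probability at least $1-\beta$.

**Lemma 4.2.** In each call there are weights $\nu\ge0$ such that:

1. $0.4A\preceq A^+\preceq(1+\eta)\big[(\frac12+\eta)A+\Sigma(\nu)\big]$.
2. $|\nu|\le d$. If all $\|y_i\|\le1$, then $|\nu|\le(\frac12+3\eta)d$.
3. $\lambda_iq_i(A^+)\le1$ for all but at most $d\omega/(\sigma\eta)$ indices.

*Proof.* Let $\nu_i=\ell'(y_i^\top My_i)$ and $\zeta=3(\operatorname{tr}M-4d)_+^2$. Stationarity reads
$$M^{-1}=(\tfrac12+\zeta)I+Z+\sum_i\nu_iy_iy_i^\top.$$
Since $\|Z\|\le\eta$, we have $M^{-1}\succeq0.4I$, and hence $\zeta=0$. This proves item 1.

Take the inner product of this identity with $M$. As $\nu_i>0$ implies $y_i^\top My_i>1$,
$$d\ge(\tfrac12-\eta)\operatorname{tr}M+|\nu|.$$
So $|\nu|\le d$. Every index with $y_i^\top My_i>1+\eta$ has $\nu_i=w$, so there are at most $d/w$ of them. This proves item 3.

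Finally, suppose all $\|y_i\|\le1$, and write $|\nu|=\alpha d$. Then $\operatorname{tr}M\ge d^2/\operatorname{tr}M^{-1}\ge d/(\frac12+\eta+\alpha)$. Substituting into the last display gives $\alpha(\alpha-\frac12+\eta)\le2\eta$, which forces $\alpha\le\frac12+3\eta$. ∎

*Proof of Theorem 1.3.* We check the two conditions of Definition 1.1.

*A witness exists.* Define $\operatorname{mass}(A)=\min\{|\mu|/d:\ \mu\ge0,\ A\preceq\Sigma(\mu)\}$. This function is monotone, subadditive and positively homogeneous, and $\operatorname{mass}(I)\le\Lambda$.

Since $(1+\eta)(\frac12+\eta)\le\frac23$, Lemma 4.2 gives $\operatorname{mass}(A_{t+1})\le\frac23\operatorname{mass}(A_t)+1.1$. Hence $\operatorname{mass}(A_t)\le5$ for $t\ge T$, and $\operatorname{mass}(B_0)\le30$.

In the second loop all $\|y_i\|\le1$. So the excess $e_j=(\operatorname{mass}(B_j)-1)_+$ satisfies
$$e_j\le\tfrac23e_{j-1}+(1+\eta_j)(1+4\eta_j)-1\le\tfrac23e_{j-1}+6\eta_j.$$
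By induction, $e_j\le30(3/4)^j$. Thus $\operatorname{mass}(e^{-\gamma}B_{T'})\le1$, and the output has a witness.

*Few constraints are violated.* Let $k_0=10d\omega/\sigma_0$, and define
$$\Phi_t=\sum_i\log\max\{1,q_i(A_t)\},\qquad n_t=|\{i:q_i(A_t)>e\}|.$$
By item 3, all but $k_0$ indices satisfy $q_i(A_{t+1})\le\max\{1,q_i(A_t)/e\}$. By item 1, the others satisfy $q_i(A_{t+1})\le e\,q_i(A_t)$. Therefore $\Phi_{t+1}\le\Phi_t+2k_0-n_t$. Since $\Phi_0=0$ and $\Phi_{2T}\ge0$, we get $\sum_{t<2T}n_t\le4Tk_0$.

It follows that all but $8k_0$ indices have $x_ix_i^\top\preceq eA_t$ for at least half of the rounds $T\le t<2T$. These indices have $q_i(B_0)\le1$.

By item 3 again, the second loop increases the number of indices with $q_i>1$ by at most
$$\sum_j\frac{d\omega}{\sigma_j\eta_j}=\frac{d\omega}{\sigma_*\eta_{T'}}\sum_j(6/7)^{T'-j}=O\!\left(\frac{d\omega}{\sigma_*\gamma}\right).$$
So $k=O\big(d\omega/\sigma_0+d\omega/(\sigma_*\gamma)\big)$, which is the stated bound in both models. ∎

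## 5 Extensions to Enclosing Ellipsoids and to High Precision

**Enclosing ellipsoids.** A $(\gamma,k)$-John matrix $A$ defines the centered ellipsoid $\{x:x^\top A^{-1}x\le e^\gamma\}$, which contains all but $k$ points. The dual of the minimum-volume enclosing ellipsoid problem has the same weights $\mu$. Both theorems therefore apply to centered enclosing ellipsoids with a witness.

**Relaxations of the polytope.** Suppose $\{v:v^\top Av\le1\}$ contains the John ellipsoid of *some* symmetric convex body $K'\supseteq K$. By John's theorem, $A\preceq\sum_j\alpha_jy_jy_j^\top$, where $\alpha\ge0$ has mass $d$ and each $y_j$ lies in the polar body $(K')^\circ\subseteq\operatorname{conv}\{\pm x_i\}$. Each $y_jy_j^\top$ is dominated by a convex combination of the $x_ix_i^\top$, so $A$ has a witness. Theorem 1.2 thus covers algorithms that delete or loosen constraints and release the John ellipsoid of the result.

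**High precision.** Some cutoff in the definition of $\Gamma$ is necessary. The following argument is in the spirit of the private center points of Beimel et al. (2019).

**Proposition 5.1.** For $\gamma\in(0,1)$, $\varepsilon\le1$ and $\Lambda\ge4$, an inefficient $\varepsilon$-DP algorithm returns a $(\gamma,k)$-John matrix with $k=O(d^4\log(d\Lambda/\gamma)/\varepsilon)$, with probability at least $0.9$, on every $\Lambda$-conditioned input in the unit ball.

*Proof.* Append the $d$ standard basis vectors, scaled by $(d\Lambda)^{-1/2}$, as public rows. By $\Lambda$-conditioning, any weight that a witness puts on them can be moved to the input rows without changing the mass.

Fix an integer $t$. For a set $U$ of at most $t$ input rows, let $\mathcal F_U$ be the compact set of $B\succeq0$ with $x^\top Bx\le1$ for all rows outside $U$. Let $M$ maximize $\log\det$ over the convex hull of $\bigcup_U\mathcal F_U$.

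Optimality gives $\operatorname{tr}(M^{-1}B)\le d$ on every $\mathcal F_U$. By semidefinite duality, $M^{-1}$ has a witness avoiding $U$, for each such $U$. By Carathéodory's theorem, at most $(d^2+1)t$ rows have $x^\top Mx>1$.

The public rows give $\operatorname{tr}M\le d^2\Lambda$, and $I\in\mathcal F_\emptyset$ gives $\operatorname{tr}M^{-1}\le d$. Hence a fixed grid $\mathcal G$ of positive definite matrices, with $\log|\mathcal G|=O(d^2\log(d\Lambda/\gamma))$, contains some $A$ with $e^{-\gamma}M^{-1}\preceq A\preceq M^{-1}$.

Set $k=(d^2+2)t$. Score each $A\in\mathcal G$ by the smaller of two numbers:

- the least number of input rows whose deletion leaves $A$ without a witness;
- $k-|\{i:q_i(A)>e^\gamma\}|$.

The score has sensitivity one, and its maximum is at least $t$. For $t>\frac2\varepsilon\log(10|\mathcal G|)$, the exponential mechanism (McSherry and Talwar, 2007) returns a matrix of positive score with probability at least $0.9$. Such a matrix is a $(\gamma,k)$-John matrix. ∎

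## 6 Conclusion

We determined the cost of a private John matrix up to absolute constants, under zCDP and pure DP, in the parameter range described after Theorem 1.3. In that range, any further improvement on MSO must give up the dual witness.

Two questions remain open. The first is the exact cost for $\gamma\ll1/d$. Under pure DP it lies between $d^3/\varepsilon$ and $d^4/\varepsilon$, up to logarithmic factors. The second is whether the volume guarantee and the containment $K\subseteq\sqrt d\,E$ can be obtained together more cheaply when no witness is required.

## References

- Aras, Lee, Pananjady and Courtade (2019). A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. ISIT.
- Beimel, Moran, Nissim and Stemmer (2019). Private center points and learning of halfspaces. COLT.
- Bun and Steinke (2016). Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC.
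- Chaudhuri, Monteleoni and Sarwate (2011). Differentially private empirical risk minimization. JMLR.
- Chu and Zhang (2026). Row-private symmetric cone programming: scale-efficient algorithm and lower bound. arXiv:2611.40177.
- Cohen, Cousins, Lee and Yang (2019). A near-optimal algorithm for approximating the John ellipsoid. COLT.
- Doikov and Nesterov (2020). Contracting proximal methods for smooth convex optimization. SIAM J. Optim.
- d'Orsi and Novikov (2025). On purely private covariance estimation. Preprint.
- Dwork, Talwar, Thakurta and Zhang (2014). Analyze Gauss. STOC.
- Gross (1975). Logarithmic Sobolev inequalities. Amer. J. Math.
- Hardt and Talwar (2010). On the geometry of differential privacy. STOC.
- John (1948). Extremum problems with inequalities as subsidiary conditions. Courant Anniversary Volume.
- Kamath, Li, Singhal and Ullman (2019). Privately learning high-dimensional distributions. COLT.
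- Kamath, Mouzakis and Singhal (2022). New lower bounds for private estimation and a generalized fingerprinting lemma. arXiv:2205.08532.
- Khachiyan (1996). Rounding of polytopes in the real number model of computation. Math. Oper. Res.
- Kiefer and Wolfowitz (1960). The equivalence of two extremum problems. Canad. J. Math.
- Kifer, Smith and Thakurta (2012). Private convex empirical risk minimization and high-dimensional regression. COLT.
- Li, Liang, Shi, Song and Yu (2024). Fast John ellipsoid computation with differential privacy optimization. arXiv:2408.06395.
- Mahpud, Sheffet and Omer (2026). Differentially private approximation of the John ellipsoid. arXiv:2609.32606.
- McSherry and Talwar (2007). Mechanism design via differential privacy. FOCS.
- Narayanan (2023). Better and simpler lower bounds for differentially private statistical estimation. arXiv:2310.06289.
- Portella and Harvey (2024). Lower bounds for private estimation of Gaussian covariance matrices under all reasonable parameter regimes. arXiv:2404.17714.
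- Redberg, Koskela and Wang (2023). Improving the privacy and practicality of objective perturbation for differentially private linear learners. NeurIPS.
- Singhal and Steinke (2021). Privately learning subspaces. arXiv:2106.00001.
- Tsfadia (2024). On differentially private subspace estimation in a distribution-free setting. arXiv:2402.06465.
- Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.

## A Proofs for the Lower Bound

### A.1 Anti-Concentration

*Proof of Lemma 3.1.* For $x\in\mathbb R^d$, let $x'$ be its first $p$ coordinates and $x''$ its next $p$ coordinates. The corresponding off-diagonal block of $S(\nu)$ is
$$\frac1{\sqrt{2d}}\sum_{i\in J}v_i(g_i'')^\top+V,\qquad v_i=\sum_s\nu_{is}h_{is}',$$
where neither $V$ nor the $v_i$ depend on $(g_i'')_{i\in J}$. We can write $v_i=a_i\xi_i$, with independent $\xi_i\sim N(0,I_p)$ and
$$a_i^2=\frac{\nu_i^2+\sum_s\nu_{is}^2}{2d}\ge\frac{a^2}{2d}.$$

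Let $W=\sum_{i\in J}\xi_i\xi_i^\top$. Given everything except $(g_i'')_{i\in J}$, the columns of the block are independent Gaussians with covariance at least $a^2W/(4d^2)$. The conditional density of the block is therefore at most
$$\Big(\frac{\pi a^2}{2d^2}\Big)^{-p^2/2}(\det W)^{-p/2}.$$

By Bartlett's decomposition, $\det W$ is a product of $p$ independent variables $\chi^2_l$ with $j-p<l\le j$. Since $p$ is even and $j\ge4p$,
$$\mathbb E(\chi_l^2)^{-p/2}=\prod_{t=1}^{p/2}(l-2t)^{-1}\le(j/2)^{-p/2}.$$
Averaging shows that the block has density at most $\big(2d/(a\sqrt j)\big)^{p^2}$.

Next we bound the volume of the nuclear unit ball in $\mathbb R^{p\times p}$. Let $G$ be a standard Gaussian matrix. By Urysohn's inequality, this volume is at most that of a Euclidean ball of radius
$$\frac{\mathbb E\|G\|}{\mathbb E\|G\|_F}\le\frac{2\sqrt p}{p/2}.$$
It is therefore at most $(17p^{-3/2})^{p^2}$.

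Passing to a block does not increase the nuclear norm. The probability in the lemma is thus at most $\big(34c_0(d/p)^{3/2}\big)^{p^2}$, which is at most $e^{-p^2}$ for small $c_0$. ∎

### A.2 The Events (E1)–(E3)

With probability $1-e^{-\Omega(d)}$, the quantities $\|g_i\|^2/d$, $\|z_{is}\|^2/d$ and $\langle g_i,z_{is}\rangle/d$ are within $0.01$ of $1$, $1$ and $0$. A union bound over at most $d^2$ pairs gives (E1) with probability $1-o(1)$. By Lemma 3.1 with $Y=I$ and by (3), event (E3) fails with probability at most $me^{-p^2/2}$.

For (E2), fix $s$. The matrices $\phi_i=u_{is}u_{is}^\top-I/d$ are independent. They satisfy $\|\phi_i\|_F\le1$ and $\mathbb E\langle B,\phi_i\rangle^2\le2\|B\|_F^2/d^2$. Symmetrization and Rademacher contraction (Vershynin, 2018, Chapter 6), with independent signs $\epsilon_i$, give
$$\mathbb E\max_{U\subseteq[m]}\Big\|\sum_{i\in U}\phi_i\Big\|_F\le\mathbb E\sup_{\|B\|_F\le1}\sum_i|\langle B,\phi_i\rangle|\le\frac{\sqrt2\,m}d+2\,\mathbb E\Big\|\sum_i\epsilon_i\phi_i\Big\|_F\le4\sqrt m,$$
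where we used $m\le d^2$. Summing over $s$ and applying Markov's inequality gives (E2) with probability at least $0.99$.

### A.3 Leakage Permitted by Privacy

*Proof of Lemma 3.4.* Fix $H_{-i}$ and the padding, and drop the index $i$. By (I1),
$$I(z_s;\tilde A\mid g)\le I(z_s;\tilde A\mid g,z_{-s})\le\iota(r),\qquad I(z_1,\dots,z_b;\tilde A\mid g)\le b\,\iota(r).$$

For each output value $a$ of positive probability, let $f_a(g)=\Pr[\tilde A=a\mid g]$. This is the expectation of a bounded function of $(g+z_1,\dots,g+z_b)$. It is therefore smooth and positive, and differentiating the Gaussian density gives
$$\nabla\log f_a(g)=\sum_s\mathbb E[z_s\mid g,\tilde A=a].$$
Using both parts of (I3),
$$I(g;\tilde A)=\sum_a\operatorname{Ent}(f_a)\le\frac12\,\mathbb E\Big\|\sum_s\mathbb E[z_s\mid g,\tilde A]\Big\|^2\le b\sum_sI(z_s;\tilde A\mid g)\le b^2\iota(r).$$
The chain rule proves the first claim.

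To bound $\iota(r)$, let $p_x$ be the output law when the $r$ rows equal $x$. For every law $q$, we have $I(X;\tilde A)\le\sup_xD_{\rm KL}(p_x\|q)$. Taking $q=p_{x_0}$ and applying group privacy gives the bounds $r^2\rho$ and $r\varepsilon$. These two bounds also hold for the unrounded output.

In the last case, group privacy lets us write $p_x=p'+p''$, with nonnegative $p'\le e^2p_{x_0}$ and with $p''\ge0$ of mass at most $6/d^3$. Let $q$ be the average of $p_{x_0}$ and the uniform law on the possible values of $\tilde A$. The log-sum inequality gives
$$D_{\rm KL}(p_x\|q)\le\log(2e^2)+6d^{-3}\log\big(2(3d^3)^{d^2}\big)\le3.\qquad∎$$

### A.4 The Hard Instance Is Well Conditioned and Good

The vectors $h_{11},\dots,h_{m1}$ are independent $N(0,I/d)$. The standard bound on the least singular value of a Gaussian matrix gives $\frac dm\sum_ih_{i1}h_{i1}^\top\succeq(1-2\sqrt\theta)^2I\succeq I/2$ with probability $1-e^{-\Omega(d)}$. Together with (E1), this shows that the instance is $4$-conditioned.

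Now assume $n\ge Cd/\kappa^2$ and let $\tau=c\kappa^2$. Each row lies in a fixed slab $\{x:\langle x,v\rangle^2<2\tau/d\}$, with $\|v\|=1$, with probability $O(\sqrt\tau)$. Slabs have VC dimension $O(d)$. So for $l$ i.i.d. rows, the expected maximum deviation of slab counts from their means is $O(\sqrt{dl})$ (Vershynin, 2018, Section 8.3).

Apply this to the padding, and to $(u_{is})_{i\le m}$ for each $s$. The expected maximum number of rows in such a slab is
$$O\big(n\sqrt\tau+\sqrt{dn}+br\sqrt{dm}\big)=k\cdot O\big(\sqrt c+C^{-1/2}+C_1^{-1/2}\big)\le k/100.$$
By Markov's inequality, the instance is $(\kappa,\tau)$-good with probability at least $0.98$.

### A.5 Dependence on the Condition Number

If $\Lambda\le45^2$, the terms in $\Lambda$ are absorbed by those in $\Gamma$. Otherwise, let $m=\lfloor d/2\rfloor$ and $r=\lceil2k/m\rceil$. Take $r$ copies of each of $m$ independent uniform unit vectors $u_i$. Add the standard basis scaled by $\Lambda^{-1/2}$, and pad with zeros. This input is $\Lambda$-conditioned, and it fits in $n\ge6k$ rows because $k\ge d$.

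A matrix $A$ with a witness has trace at most $d$. Its compression to $\operatorname{span}(u_i)^\perp$ has trace at most $d/\Lambda$. By Fischer's determinant inequality and AM–GM, $\det A\le(6/\Lambda)^{d/2}$.

For a fixed $A$ obeying this bound, a uniform unit vector $u$ satisfies $u^\top A^{-1}u\le e$ with probability at most
$$e^{d/2}\sqrt{\det A}\le(45/\Lambda)^{d/4}.$$
Indeed, the ellipsoid $\{x:x^\top A^{-1}x\le e\}$ contains the segment from $0$ to every such $u$, so this follows by comparing volumes.

A successful output covers at least half of the $u_i$. So for some $i$, with probability at least $1/3$, the output obeys the determinant bound and covers $u_i$. By (I2),
$$I(u_i;A\mid u_{-i})\ge\frac d{12}\log(\Lambda/45)-\log2=\Omega(d\log\Lambda).$$
The left side is at most $r^2\rho$ under zCDP and at most $r\varepsilon$ under pure DP. In both cases $r\ge2$, so $k\ge mr/4$. This gives $k=\Omega(d^{3/2}\sqrt{\log\Lambda/\rho})$ and $k=\Omega(d^2\log\Lambda/\varepsilon)$, respectively.

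## B Proofs for the Private Algorithm

### B.1 Privacy of One Step

*Proof of Lemma 4.1.* The function $F$ is $C^2$ with positive definite Hessian. For every $Z$, the function $F+\langle Z,\cdot\rangle$ tends to infinity at the boundary of the positive definite cone and at infinity. Thus $-\nabla F$ is a diffeomorphism from the cone onto the symmetric matrices, and $M$ has the positive density
$$p_Z(-\nabla F(M))\,\det\nabla^2F(M).$$

Replace one vector $y$ by $y'$, and put $q=y^\top My$. The part of the Hessian common to both inputs dominates the Hessian of $-\log\det$, whose inverse is $X\mapsto MXM$. The row $y$ adds the rank-one operator $\ell''(q)\,(yy^\top)\otimes(yy^\top)$. This multiplies the determinant by a factor between $1$ and $1+\ell''(q)q^2\le1+2\sigma$. The same holds for $y'$, so the two Jacobians differ by a factor of at most $e^{2\sigma}$.

The gradients differ by $\Delta=\nu yy^\top-\nu'y'y'^\top$ with $\nu,\nu'\in[0,w]$, so $\|\Delta\|_*\le6w$. Recall that $Z=(w/\sigma)Z_0$. With nuclear-norm noise, the log-likelihood ratio $L$ therefore satisfies $|L|\le6\sigma+2\sigma$.

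With Gaussian noise, under the first input,
$$|L|\le\frac\sigma w|\langle Z_0,\Delta\rangle|+18\sigma^2+2\sigma\le\sigma Y,\qquad Y=3|\xi|+3|\xi'|+20.$$
Here $\xi$ and $\xi'$ are the components of $Z_0$ in the fixed directions $yy^\top$ and $y'y'^\top$. Each is standard normal, or zero if its row vanishes.

Let $\varphi(t)=e^t-1-t$. For an absolute $C'$, we have $\mathbb E\varphi(tY)\le e^{C't^2}-1$ for all $t\ge0$. For $t\le1$ this follows from $\varphi(tY)\le t^2\varphi(Y)$, and for $t\ge1$ from the Gaussian moment generating function. Since $\mathbb Ee^{-L}=1$ and $\varphi(t)\le\varphi(|t|)$, every $\lambda>0$ satisfies
$$\mathbb Ee^{\lambda L}=1+\mathbb E\varphi(\lambda L)+\lambda\,\mathbb E\varphi(-L)\le e^{C'\lambda^2\sigma^2}+O(\lambda\sigma^2)\le e^{O(\lambda(\lambda+1)\sigma^2)}.$$
This is $O(\sigma^2)$-zCDP. ∎

### B.2 Operator Norm of the Noise

For Gaussian noise, $\mathbb E\lambda_{\max}(Z_0)\le\sqrt{2d}$. Gaussian concentration gives $\Pr[\|Z_0\|>\sqrt{2d}+t]\le2e^{-t^2/2}$. Take $t=\sqrt{2d'}$.

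For nuclear-norm noise, the unordered eigenvalues have density proportional to $\prod_{i<j}|t_i-t_j|\,e^{-\sum_i|t_i|}$. Given the others, one eigenvalue has density proportional to $|f(t)|e^{-|t|}$, where $f$ is monic with $d-1$ real roots.

Let $s$ be uniform on $[-d,d]$, and let $|t|\ge d$. For each root $a$,
$$\mathbb E\log\frac{|t-a|}{|s-a|}\le\mathbb E\log\Big(1+\frac{2|t|}{|s-a|}\Big)\le\mathbb E\log\frac{3|t|}{|s|}=\log\frac{3e|t|}d,$$
because the second expectation is largest when $a=0$. Summing over the roots and applying Jensen's inequality gives $|f(t)|\le(3e|t|/d)^d\,\mathbb E|f(s)|$.

The normalizing constant is at least $2de^{-d}\,\mathbb E|f(s)|$. For $|t|\ge12d$, the conditional density is therefore at most
$$\frac1{2d}\Big(\frac{3e^2|t|}d\Big)^de^{-|t|}\le\frac{e^{-|t|/2}}{2d}.$$
A union bound over the eigenvalues gives $\Pr[\|Z_0\|>12d']\le2e^{-6d'}\le\beta/N$.
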